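# A Short Proof of the Variance Bound for Factorised Gaussian Bayesian Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Foong, Burt, Li and Turner showed that a factorised Gaussian distribution over a single-hidden layer ReLU network restricts its predictive uncertainty: on certain line segments, the variance at an interior point cannot exceed the sum of the variances at the ends. Their proof differentiates the closed-form variance of a rectified Gaussian and controls the derivative using case distinctions and tail estimates. We replace this analysis by one pointwise inequality, obtained by sliding and stretching an interval. The resulting proof needs no calculus and no formula for the Gaussian density. It also covers more configurations of inputs and other activation functions.

## 1 Introduction

Posteriors of Bayesian neural networks (BNNs) are often approximated by distributions under which all parameters are independent Gaussians [8; 2]. Networks trained in this way tend to lack *'in-between' uncertainty*: they remain confident in the gaps between clusters of data [5]. For one hidden layer of ReLUs with a deterministic input layer, Foong, Li, Hernández-Lobato and Turner [5] explained this by showing that the predictive variance is convex. Foong, Burt, Li and Turner [3] then proved a variance bound that allows the input layer to be random.

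Almost all the work in [3] concerns the variance of one neuron. That proof starts from an explicit expression in the Gaussian density and distribution function [6]. It determines the sign of a derivative in four cases, two of which are split again. This rests on two further propositions, a two-sided tail bound [1, 7.1.13] and a numerical check. The later conference version [4] keeps the same outline.

In this note we keep the variance decomposition of [3] and replace the whole single-neuron analysis. The idea is that a variance is at most the mean squared deviation from *any* constant. For a suitable constant, the deviations of a neuron at two different inputs can be compared outcome by outcome.

## 2 Theoretical Results

The following is the main theorem of [3]. Appendix A gives the more general form that we prove.

**Theorem 1** (Mean-field Gaussian [3])**.** *Let $\mathbf f:\mathbb R^D\to\mathbb R^K$ be a ReLU network with one hidden layer of any width, whose weights and biases are independent Gaussians. Let $\mathbf r$ lie on the segment from $\mathbf p$ to $\mathbf q$, and assume one of the following:*

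*i. The segment passes through the origin, and $\|\mathbf r\|\le\min(\|\mathbf p\|,\|\mathbf q\|)$.*

*ii. The segment meets a hyperplane $x_d=0$ at a right angle, and $|r_d|\le\min(|p_d|,|q_d|)$.*

*Then every output satisfies $\mathrm{Var}[f_k(\mathbf r)]\le \mathrm{Var}[f_k(\mathbf p)]+\mathrm{Var}[f_k(\mathbf q)]$.*

The predictive variance is a non-negative convex function plus one term for each neuron. A neuron's pre-activation has at least as much spread at *both* endpoints as at $\mathbf r$. It also has at least as large a mean at *one* of them. Lemma 1 shows that raising the mean and the spread cannot lower the variance after the ReLU. Each term is therefore bounded by its value at some endpoint, and summing gives the theorem. The complete proof is in appendices B and C.

For completeness we also include the companion result for Monte Carlo (MC) dropout [7]. Its proof in [3] is already short, and we do not change it.

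**Theorem 2** (MC dropout [3])**.** *Give the same architecture an MC dropout distribution. If the convex hull of a finite set $\mathcal S\subset\mathbb R^D$ contains the origin, then every output satisfies $\mathrm{Var}[f_k(\mathbf 0)]\le\max_{\mathbf s\in\mathcal S}\mathrm{Var}[f_k(\mathbf s)]$.*

## 3 Illustrative Examples

A small example shows why the choice of constant matters. Write $\phi(t)=\max(0,t)$. One might try to prove that $\mathrm{Var}[\phi(\mu+\sigma Z)]$ increases with $\sigma$ by showing that every difference
$$|\phi(\mu+\sigma z_1)-\phi(\mu+\sigma z_2)|$$
does. This fails. For $\mu=1$, $z_1=-\tfrac12$ and $z_2=-1$, the difference is $\tfrac12$ at $\sigma=1$ and $0$ at $\sigma=2$. However, the difference is non-decreasing in both $\mu$ and $\sigma$ whenever $z_2\ge0$. Our proof works because, for centred $Z$, the mean of $\phi(\mu+\sigma Z)$ equals $\phi(\mu+\sigma z_2)$ for some $z_2\ge0$.

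The argument also applies to segments not covered by cases i and ii. Take $\mathbf p=(-1,-2)$ and $\mathbf q=(2,1)$. The segment joining them misses the origin and is parallel to neither axis. The general statement in appendix A still gives the bound on its middle third, $\mathbf r=(t,t-1)$ for $0\le t\le1$.

## 4 Discussion

Several ingredients come from earlier work. The convexity of the conditional variance is due to [5]. The use of the law of total variance, and the assignment of each neuron to an endpoint, are due to [3]. The Gaussian ReLU case of our lemma 1 is implicit in the derivative calculations of [3, appendices D.2 and D.5].¹ More broadly, comparisons of variability under increasing convex maps are classical in the theory of stochastic orders [9; 10, chapter 3], and we claim no priority for the inequality in lemma 1 itself. Our contribution is its direct proof, which uses none of these results, and the resulting short proof of theorem 1.

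The proof also shows what the pathology depends on. Gaussianity serves only to keep a neuron's pre-activations in one location-scale family as the input varies. The exact form of the ReLU is inessential, and the same bound holds for leaky ReLU and softplus networks (remark 1).

One point of formulation needs care. The general statement in [3, appendix A] allows the output layer to depend on the input layer, while its proof treats the conditional means of the output parameters as constants. We state this assumption explicitly. It holds automatically for factorised Gaussian and MC dropout distributions, and appendix D shows that the bound is false without it.

¹ Our detailed comparison is with the proof in [3]. As we recall it, the supplement to [4] shortens the calculus but still works from the closed-form variance and Gaussian tail bounds. We have not rechecked that supplement.

## References

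[1] M. Abramowitz and I. A. Stegun. *Handbook of Mathematical Functions*. Dover, 1965.

[2] C. Blundell, J. Cornebise, K. Kavukcuoglu, and D. Wierstra. Weight uncertainty in neural networks. In *International Conference on Machine Learning (ICML)*, 2015.

[3] A. Y. K. Foong, D. R. Burt, Y. Li, and R. E. Turner. Pathologies of factorised Gaussian and MC dropout posteriors in Bayesian neural networks. In *4th Workshop on Bayesian Deep Learning (NeurIPS)*, 2019.

[4] A. Y. K. Foong, D. R. Burt, Y. Li, and R. E. Turner. On the expressiveness of approximate inference in Bayesian neural networks. In *Advances in Neural Information Processing Systems (NeurIPS)*, 2020. arXiv:1909.00719.

[5] A. Y. K. Foong, Y. Li, J. M. Hernández-Lobato, and R. E. Turner. 'In-between' uncertainty in Bayesian neural networks. arXiv:1906.11537, 2019.

[6] B. J. Frey and G. E. Hinton. Variational learning in nonlinear Gaussian belief networks. *Neural Computation*, 11(1):193–213, 1999.

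[7] Y. Gal and Z. Ghahramani. Dropout as a Bayesian approximation: Representing model uncertainty in deep learning. In *International Conference on Machine Learning (ICML)*, 2016.

[8] G. E. Hinton and D. van Camp. Keeping neural networks simple by minimizing the description length of the weights. In *Conference on Computational Learning Theory (COLT)*, 1993.

[9] S. C. Kochar, X. Li, and M. Shaked. The total time on test transform and the excess wealth stochastic orders of distributions. *Advances in Applied Probability*, 34(4):826–845, 2002.

[10] M. Shaked and J. G. Shanthikumar. *Stochastic Orders*. Springer, 2007.

## A General Statement of Theorems

We fix one output and drop the index $k$, so that
$$f(\mathbf x)=b+\sum_{i=1}^I w_i\,\phi(a_i(\mathbf x)),\qquad a_i(\mathbf x)=v_i+\sum_{d=1}^D u_{i,d}x_d,\qquad \phi(t)=\max(0,t).$$
Let $\theta=(\mathbf U,\mathbf v)$ collect the input layer parameters. Both theorems use the following condition on the output layer.

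**Assumption 1.** *Given $\theta$, the variables $b,w_1,\dots,w_I$ are independent with finite variances, and their conditional means $m_0,m_1,\dots,m_I$ do not depend on $\theta$.*

The conditional distributions are otherwise arbitrary. In particular, their variances may depend on $\theta$. A random variable with infinite second moment is assigned variance $+\infty$.

**Theorem 1** (Mean-field Gaussian, general form)**.** *Suppose that assumption 1 holds and the entries of $\theta$ are independent Gaussians. Let $\mathbf r$ belong to the convex hull of a finite set $\mathcal S\subset\mathbb R^D$, with*
$$|r_d|\le|s_d|\qquad\text{for all }\mathbf s\in\mathcal S\text{ and }1\le d\le D. \tag{1}$$
*Then*
$$\mathrm{Var}[f(\mathbf r)]\le\sum_{\mathbf s\in\mathcal S}\mathrm{Var}[f(\mathbf s)]. \tag{2}$$

The general statement in [3] concerns a line $x_d(\lambda)=\gamma_d\lambda+c_d$ with $\gamma_dc_d=0$ for every $d$, and parameters satisfying $\lambda_1\le0\le\lambda_2$ and $|\lambda_*|\le\min(|\lambda_1|,|\lambda_2|)$. To recover it, take $\mathbf r=\mathbf x(\lambda_*)$ and $\mathcal S=\{\mathbf x(\lambda_1),\mathbf x(\lambda_2)\}$. Then $\mathbf r$ is in the convex hull because $\lambda_1\le\lambda_*\le\lambda_2$, and (1) holds because $x_d(\lambda)^2=\gamma_d^2\lambda^2+c_d^2$.

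Case i of section 2 is the case $\mathbf c=\mathbf 0$. In case ii, $\boldsymbol\gamma$ is the $d$th coordinate vector and $\mathbf c$ is the point where the segment meets the hyperplane. Related bounds on higher-dimensional sets appear in [4].

**Theorem 2** (MC dropout, general form)**.** *Suppose that assumption 1 holds, $\mathbf v$ is deterministic and $\mathbf U$ has any distribution with finite second moments. If $\mathbf 0$ belongs to the convex hull of a finite set $\mathcal S$, then $\mathrm{Var}[f(\mathbf 0)]\le\max_{\mathbf s\in\mathcal S}\mathrm{Var}[f(\mathbf s)]$.*

## B Proof of Theorems

### B.1 Preliminary Lemma

We need one lemma, which is proved in appendix C.

**Lemma 1.** *Let $Z$ have mean zero and finite variance. If $\mu\le\mu'$ and $0\le\sigma\le\sigma'$, then*
$$\mathrm{Var}[\phi(\mu+\sigma Z)]\le\mathrm{Var}[\phi(\mu'+\sigma'Z)].$$

### B.2 Proof of Theorem 1

*Proof.* Condition on $\theta$. Assumption 1 and the law of total variance give
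$$\mathrm{Var}[f(\mathbf x)]=\underbrace{\mathbb E\Big[\mathrm{Var}[b\mid\theta]+\sum_i\mathrm{Var}[w_i\mid\theta]\,\phi(a_i(\mathbf x))^2\Big]}_{C(\mathbf x)}+\mathrm{Var}\Big[\sum_i m_i\,\phi(a_i(\mathbf x))\Big]. \tag{3}$$
The $a_i(\mathbf x)$ are independent, so the last term equals $\sum_i m_i^2V_i(\mathbf x)$, where $V_i(\mathbf x)=\mathrm{Var}[\phi(a_i(\mathbf x))]$. The functions $C,V_1,\dots,V_I$ are non-negative. To prove (2), it therefore suffices to find, for each of them, a point of $\mathcal S$ where it is at least as large as at $\mathbf r$.

The function $C$ is convex, because $\phi^2$ is convex and each $a_i$ is affine in $\mathbf x$. Hence $C(\mathbf r)\le C(\mathbf s)$ for some $\mathbf s\in\mathcal S$.

For $V_i$, note that $a_i(\mathbf x)$ is distributed as $\mu_i(\mathbf x)+\sigma_i(\mathbf x)Z$, where $Z$ is standard Gaussian, $\mu_i$ is affine and
$$\sigma_i(\mathbf x)=\Big(\mathrm{Var}[v_i]+\sum_d\mathrm{Var}[u_{i,d}]\,x_d^2\Big)^{1/2}.$$
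Since $\mu_i$ is affine, $\mu_i(\mathbf r)\le\mu_i(\mathbf s)$ for some $\mathbf s\in\mathcal S$. By (1), we also have $\sigma_i(\mathbf r)\le\sigma_i(\mathbf s)$. Lemma 1 gives $V_i(\mathbf r)\le V_i(\mathbf s)$. □

### B.3 Proof of Theorem 2

*Proof (following [3]).* Neither (3) nor the convexity of $C$ used that the entries of $\theta$ are Gaussian or independent. Each $a_i(\mathbf 0)=v_i$ is now constant, so the last term of (3) vanishes at the origin. Thus
$$\mathrm{Var}[f(\mathbf 0)]=C(\mathbf 0)\le\max_{\mathbf s\in\mathcal S}C(\mathbf s)\le\max_{\mathbf s\in\mathcal S}\mathrm{Var}[f(\mathbf s)].\qquad\square$$

## C Proof of Lemma 1

*Proof.* Assume $\sigma'>0$, since otherwise both variances vanish. Put $t'=\mathbb E[\phi(\mu'+\sigma'Z)]$. Since $\phi\ge0$, we have $\phi(t')=t'$. Since $\phi(a)\ge a$ and $\mathbb E[Z]=0$, we have $t'\ge\mu'$. So $t'=\mu'+\sigma'z$ for some $z\ge0$, and consequently
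$$t:=\mu+\sigma z\le t'.$$

For every real $y$,
$$|\phi(t+\sigma y)-\phi(t)|\;\le\;|\phi(t'+\sigma y)-\phi(t')|\;\le\;|\phi(t'+\sigma'y)-\phi(t')|. \tag{4}$$
Indeed, the increment of $\phi$ over an interval is the length of the part of that interval lying in $[0,\infty)$. The first step in (4) slides the interval to the right, and the second enlarges it. Neither can reduce that length.

Take $y=Z-z$, so that $t+\sigma y=\mu+\sigma Z$ and $t'+\sigma'y=\mu'+\sigma'Z$. A variance is at most the mean squared deviation from any constant, so
$$\begin{aligned}
\mathrm{Var}[\phi(\mu+\sigma Z)]&\le\mathbb E\big[(\phi(\mu+\sigma Z)-\phi(t))^2\big]\\
&\le\mathbb E\big[(\phi(\mu'+\sigma'Z)-\phi(t'))^2\big]=\mathrm{Var}[\phi(\mu'+\sigma'Z)].
\end{aligned}$$
The second inequality is (4), and the equality holds because $\phi(t')$ is the mean of $\phi(\mu'+\sigma'Z)$. □

**Remark 1** (Other activations)**.** Lemma 1 holds for every non-constant, non-decreasing, convex Lipschitz function $\phi$. Such a function is continuous and tends to $+\infty$ at $+\infty$, and Jensen's inequality gives $\phi(\mu')\le\mathbb E[\phi(\mu'+\sigma'Z)]<\infty$. We can therefore choose $t'\ge\mu'$ with $\phi(t')=\mathbb E[\phi(\mu'+\sigma'Z)]$. The first step of (4) holds because increments of $\phi$ are non-negative and, by convexity, cannot decrease under a shift to the right. The second holds by monotonicity. The rest of the proof is unchanged.

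Appendix B additionally needs $\phi^2$ to be convex. Both theorems therefore hold for the leaky ReLU $\max(\alpha t,t)$ with $0\le\alpha\le1$, and for the softplus $\log(1+e^t)$.

## D The Assumption on Conditional Means

This appendix is not needed for the proofs. It shows that the general form of theorem 1 fails if the conditional means in assumption 1 may depend on $\theta$.

Let $D=1$, $I=2$ and $\epsilon>0$. For independent standard Gaussians $\xi_1,\dots,\xi_7$, set
$$u_1=1+\epsilon\xi_1,\qquad v_1=1+\epsilon\xi_2,\qquad u_2=1+\epsilon\xi_3,\qquad v_2=\epsilon\xi_4,$$
$$w_1=\xi_1+\epsilon\xi_5,\qquad w_2=-2\xi_1+\epsilon\xi_6,\qquad b=\epsilon\xi_7.$$
The entries of $\theta$ are independent Gaussians. Since $\theta$ determines $\xi_1$, the variables $w_1,w_2,b$ are independent Gaussians given $\theta$.

The ReLU is Lipschitz and Gaussians have finite fourth moments. Hence, for each $x$, as $\epsilon\to0$,
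$$f(x)\to\xi_1\big(\phi(x+1)-2\phi(x)\big)\quad\text{in }L^2.$$
The variances at $x=-1,0,1$ therefore tend to $0,1,0$ respectively. For all sufficiently small $\epsilon$, we obtain $\mathrm{Var}[f(0)]>\mathrm{Var}[f(-1)]+\mathrm{Var}[f(1)]$.
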